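# Least Favorable Direct Effects: Sharp Critical Values for the Profiled Anderson–Rubin Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profiled Anderson–Rubin (pAR) test allows the direct effects of instruments to lie in an ellipsoid. It keeps the cutoff of the exact-exclusion test and can therefore be very conservative. This paper asks which admissible direct effect is most likely to cause a false rejection. The answer is the same for every ellipsoid, sample size, error variance and cutoff: it is the direct effect that moves the outcome most, an endpoint of the major axis. Among alternatives at a given distance from the ellipsoid, power is lowest on the minor axis. These facts yield a feasible cutoff that is below the usual one in every sample and is valid in finite samples for any instrument strength. With a fixed number of instruments, its worst-case rejection probability is within $O(n^{-1}\log n)$ of the nominal level, uniformly over ellipsoids and error variances. A version for heteroskedastic or clustered data has exact asymptotic size. For coordinatewise bounds, by contrast, finding a least favorable vertex is NP-hard.

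## 1 Introduction

A researcher who doubts an exclusion restriction can often still bound the direct effects of the instruments. Lee (2026) tests a candidate treatment effect under such a bound by minimizing the Anderson–Rubin statistic over an ellipsoid of direct effects. The resulting pAR test is valid under weak identification, but it is strictly conservative at every positive radius. With 30 instruments and a nominal level of 5 percent, its limiting rejection probability at an endpoint of the identified set is below $10^{-10}$.

Lee observes that the conservativeness depends on where the direct effect lies in the ellipsoid. This paper asks where it is smallest, since that point determines how far the cutoff can be lowered. Convexity places the point on the boundary and says nothing more. One might expect its position to change with the cutoff, the noise level or the lengths of the other axes.

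It does not. The statistic is stochastically largest at an endpoint of the major axis. More generally, its distribution is monotone along every line of curvature of the ellipsoid, between the principal hyperplanes. The proof rests on one identity: a hyperplane through a boundary point, orthogonal to a principal direction of curvature, cuts off a cap whose mirror image lies inside the ellipsoid.

The worst-case rejection probability and the minimum power thus each reduce to one probability at a known point. The paper uses this reduction to construct a smaller cutoff that remains valid with unknown variance. In the 30-instrument example, the limiting cutoff falls from 43.77 to 2.71.

Section 2 gives the finite-sample results and Section 3 the asymptotic ones. Section 4 discusses computation. All proofs are in the appendix.

### 1.1 Related literature

**Bounded violations of exclusion.** The support restriction is due to Conley, Hansen and Rossi (2012). Wang, Jiang, Zhang and Small (2018) obtain noncentral $F$ cutoffs for a bound stated in units of the error standard deviation. Armstrong and Kolesár (2021) construct near-optimal intervals under strong identification. Here the bound is in substantive units, the ellipsoid is arbitrary, and the instruments may be irrelevant.

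**Cutoffs for profiled statistics.** Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) lower Anderson–Rubin cutoffs when the nuisance parameters are unrestricted coefficients of endogenous regressors. Cox and Shi (2023) treat polyhedral nulls. Batlle et al. (2023) express the best cutoff for a constrained likelihood ratio test as a chance-constrained program. Proposition 1 solves the corresponding program explicitly for ellipsoidal nulls. Wei and Wainwright (2020) and Kania et al. (2025) obtain separation rates for related Gaussian problems.

**Closely related literature.** The closest statistical result is that of Andrews and Mikusheva (2016), who bound a minimum-distance statistic through the maximal curvature of the null manifold. The bound obtained here is attained for every ellipsoid.

The method is Alexandrov's reflection principle. Brasco, Magnanini and Salani (2011) characterize the hyperplanes along which a convex body can be folded into itself, and use them to sign derivatives of solutions of the heat equation. Brasco and Magnanini (2013) apply folding to integrals of radial kernels. What is added here is that the principal directions of an ellipsoid supply such hyperplanes at every boundary point, enough of them to order the boundary. I have not found this ordering in earlier work.

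The treatment of unknown variance combines the conditioning device of Hodges and Lehmann (1954) with a truncation in the spirit of Berger and Boos (1994).

## 2 Least favorable direct effects and conditional pAR inference

### 2.1 Conditional Gaussian model in spectral coordinates

**Assumption 1.** The data satisfy $Y=Z\delta+U$ and $X=Z\pi+V$, where $Z$ is $n\times r$ with rank $r$ and $m=n-r\ge2$. Given $Z$, the rows $(U_i,V_i)$ are independent, centered and Gaussian, with a common positive definite covariance matrix.

Assumption 1 is maintained except in Section 3.2. Probabilities are conditional on $Z$, and $0<\alpha<1/2$. Fix a candidate $b$, and write $K=Z'Z$, $M_Z=I-ZK^{-1}Z'$ and

$$
\gamma^\dagger=\delta-\pi b,\qquad \hat\gamma=K^{-1}Z'(Y-Xb),\qquad \hat\sigma^2=\frac{(Y-Xb)'M_Z(Y-Xb)}{m}.
$$

The null hypothesis is $\gamma^\dagger\in\Gamma=\{\gamma:\gamma'W\gamma\le g^2\}$. Here $g>0$ and $W\succ0$ may depend on $Z$. Lee's test rejects when

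$$
pAR(b)=\min_{\gamma\in\Gamma}\frac{(\hat\gamma-\gamma)'K(\hat\gamma-\gamma)}{\hat\sigma^2}
$$

exceeds $c_n=rF^{-1}_{r,m}(1-\alpha)$. Exogenous controls can be partialled out, with $m$ reduced by their number.

Write $W^{-1/2}KW^{-1/2}=Q\Lambda Q'$, with $Q$ orthogonal and $\Lambda_1\ge\dots\ge\Lambda_r$. Put $a_j=g\Lambda_j^{1/2}$. The map $\gamma\mapsto\Lambda^{1/2}Q'W^{1/2}\gamma$ sends $\Gamma$ to

$$
E=\{x:x'Ax\le1\},\qquad A=\operatorname{diag}(a_1^{-2},\dots,a_r^{-2}).
$$

Let $\mu$ be the image of $\gamma^\dagger$, let $\sigma^2=\operatorname{Var}(U_i-bV_i)$, and let $d(x)=\operatorname{dist}(x,E)$. Then

$$
pAR(b)=\frac{d(\mu+\sigma\xi)^2}{\hat\sigma^2},\qquad \hat\sigma=\sigma S,\tag{1}
$$

where $\xi\sim N(0,I_r)$ and $mS^2\sim\chi^2_m$ are independent. The first stage enters only through $\mu$.

**Definition 1 (Cutoff rule).** A cutoff rule is a measurable map $k:(0,\infty)\to[0,\infty)$. Its rejection probability is $R(\mu)=\Pr\{pAR(b)>k(\hat\sigma)\}$.

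### 2.2 Ordering of rejection probabilities

For $p\in\partial E$, let $u(p)=Ap/|Ap|$ be the outward unit normal. A unit vector $v\perp u(p)$ is a *principal direction* at $p$ if the projection of $Av$ onto $u(p)^\perp$ equals $\omega v$. Necessarily $\omega=v'Av>0$.

**Lemma 1 (Folding).** Let $v$ be a principal direction at $p$, let $\ell=v'p$, and let $x^*=x-2(v'x-\ell)v$ be the reflection of $x$ in the hyperplane $\{v'x=\ell\}$. Then

$$
x^{*\prime}Ax^*=x'Ax-4\omega\ell\,(v'x-\ell)(1-p'Ax).\tag{2}
$$

If $\ell\ge0$, then $d(y^*)\le d(y)$ whenever $v'y\ge\ell$.

**Lemma 2 (Sign of the derivative).** Fix $t\ge0$ and $\sigma>0$, and let $F(\mu)=\Pr\{d(\mu+\sigma\xi)>t\}$. If $v$ is a principal direction at $p$ and $v'p\ne0$, then

$$
(v'p)\,\partial_vF(\mu)>0\qquad\text{whenever }v'\mu=v'p.
$$

For $\Delta\ge0$, write $\mu_\Delta(p)=p+\Delta u(p)$. These points make up $\partial E$ when $\Delta=0$, and the set $\{d=\Delta\}$ when $\Delta>0$. Let $\beta_1(p)\ge\dots\ge\beta_{r-1}(p)$ be the squared semi-axes of the central section $E\cap u(p)^\perp$. They are Jacobi's ellipsoidal coordinates of $p$.

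**Proposition 1 (Least favorable direct effects).** The following hold for every $\sigma>0$ and every cutoff rule.

(i) For all $\Delta\ge0$ and $p\in\partial E$,

$$
R\{(a_r+\Delta)e_r\}\le R\{\mu_\Delta(p)\}\le R\{(a_1+\Delta)e_1\}.
$$

The first inequality is strict unless $|p|=a_r$. The second is strict unless $|p|=a_1$.

(ii) The worst-case null rejection probability and the minimum power at distance $\Delta>0$ are

$$
\max_{\mu\in E}R(\mu)=R(a_1e_1),\qquad \min_{d(\mu)\ge\Delta}R(\mu)=R\{(a_r+\Delta)e_r\}.
$$

(iii) Suppose $a_1>\dots>a_r$. If $\beta_j(p)\le\beta_j(\tilde p)$ for all $j$, then $R\{\mu_\Delta(p)\}\ge R\{\mu_\Delta(\tilde p)\}$ for all $\Delta\ge0$.

In the original coordinates, the least favorable direct effect is $\pm gW^{-1/2}Qe_1$, which maximizes $|Z\gamma|$ over $\Gamma$. Part (i) also shows that the rejection probability is constant on $\partial\Gamma$ exactly when $W$ is proportional to $K$. That case is Lee's sample normalization.

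For a given $\sigma$, the smallest valid constant cutoff is the $(1-\alpha)$ quantile of (1) at $\mu=a_1e_1$. It depends on all the axes, and a maximal-curvature bound can miss it widely. For example, let $r\ge2$, $a_1=\dots=a_{r-1}=L$, $a_r=1/L$ and $\sigma=1$, and let $L\to\infty$. The maximal curvature diverges, so a bound based on it reverts to $\chi^2_r$. The least favorable law of $d^2$ tends instead to that of $(\xi_1)_+^2+\xi_r^2$, whose 95th percentile is 5.14 for every $r$.

### 2.3 A feasible cutoff

The least favorable distribution depends on the unknown $\sigma$. The following rule removes this dependence at little cost.

Let $T=\xi/S$ be a multivariate $t$ vector, and let $C=E-a_1e_1$. Set

$$
\tau^2=rF^{-1}_{r,m}(1-\alpha/m),\qquad \eta=1+\tau^2/m.
$$

For $s>0$, let $q(s)$ be the solution $q$ of

$$
\Pr\{\operatorname{dist}(T,C/s)>q\ \text{ or }\ |T|>\tau\}=\alpha.\tag{3}
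$$

**Definition 2 (Major-axis cutoff).** The major-axis cutoff is $k^*(\hat\sigma)=q(\sqrt\eta\,\hat\sigma)^2$.

**Proposition 2 (Finite-sample validity and sharpness).** Equation (3) has a unique solution, and $k^*(\hat\sigma)<c_n$ for every $\hat\sigma>0$. For every ellipsoid and every $\sigma>0$,

$$
\alpha-\frac{2\alpha}{m}-\sqrt{\frac r2}\,\log\Big(1+\frac{\tau^2}{m}\Big)\ \le\ \max_{\gamma^\dagger\in\Gamma}\Pr\{pAR(b)>k^*(\hat\sigma)\}\ \le\ \alpha.\tag{4}
$$

The new test rejects whenever Lee's test does, and it has strictly greater power against every alternative. The lower bound in (4) holds at each $\sigma$ separately and involves neither the size nor the shape of the ellipsoid. For fixed $r$, the inequality

$$
\Pr(|T|^2>x)\le\Pr(\chi_r^2>x/2)+\Pr(S^2<1/2)
$$

gives $\tau^2=O(\log m)$. The two sides of (4) therefore differ by $O(m^{-1}\log m)$.

## 3 Asymptotic results

### 3.1 The inverted set and local rejection probabilities

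Let $\mathcal C^*=\{b:pAR(b)\le k^*(\hat\sigma(b))\}$. By Proposition 2, this set lies inside Lee's confidence set. It covers each fixed $b$ with $\delta-\pi b\in\Gamma$ with probability at least $1-\alpha$.

Two results of Lee (2026) are used below. His Proposition 4 states that, as $|b|\to\infty$,

$$
pAR(b)\to L_n=\frac{\hat\pi'K\hat\pi}{X'M_ZX/m},\qquad \hat\pi=K^{-1}Z'X.
$$

His Proposition 6 requires the following assumption.

**Assumption 2.** As $n\to\infty$, the quantities $r$, $\Gamma$, $\delta$, $\pi\neq0$ and the error covariance are fixed, and $K/n\to W_{ZZ}\succ0$. The set $\{b:\delta-\pi b\in\Gamma\}$ is a nondegenerate interval with an endpoint $b_0$.

For $b_n=b_0+h/\sqrt n$, that proposition gives $pAR(b_n)\Rightarrow\{N-\kappa(h)\}_+^2$ with $N\sim N(0,1)$. Here

$$
\kappa(h)=\frac{h\,\nu'\pi}{\sigma_0(\nu'W_{ZZ}^{-1}\nu)^{1/2}},\qquad \nu=W(\delta-\pi b_0),
$$

and $\sigma_0$ is the value of $\sigma$ at $b_0$.

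**Corollary 1.** (i) In any sample, $\mathcal C^*$ is bounded if $L_n>c_n$ and contains both tails if $L_n<c_n$.

(ii) Under Assumption 2, $k^*(\hat\sigma(b_n))\to z_{1-\alpha}^2$ in probability, and

$$
\Pr(b_n\notin\mathcal C^*)\to1-\Phi\{z_{1-\alpha}+\kappa(h)\}.
$$

The original test has the same limit with $(\chi^2_{r,1-\alpha})^{1/2}$ in place of $z_{1-\alpha}$. The new limit equals $\alpha$ at the boundary for every $r$. With $r=30$ and $\alpha=0.05$, power one half is reached about four times closer to the identified set.

### 3.2 Heteroskedastic and clustered errors

With a general covariance matrix, the metric of the statistic changes with $b$. A single support typically cannot be aligned with it at every candidate, so the result for arbitrary ellipsoids is needed.

Let $\Gamma_n$ be any nonrandom sequence of ellipsoids of the above form, with $r$ fixed. For $\Sigma\succ0$, define

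$$
d_\Sigma(x)=\min_{\gamma\in\Gamma_n}\{(x-\gamma)'\Sigma^{-1}(x-\gamma)\}^{1/2}.
$$

Let $\gamma_\Sigma$ maximize $\gamma'\Sigma^{-1}\gamma$ over $\Gamma_n$. Let $q_\alpha(\Sigma)$ be the $(1-\alpha)$ quantile of $d_\Sigma(\gamma_\Sigma+\Sigma^{1/2}\xi)$.

**Proposition 3 (Exact asymptotic size).** Suppose $\gamma_n\in\Gamma_n$ and, for nonrandom $\Sigma_n\succ0$,

$$
\Sigma_n^{-1/2}(\hat\gamma_n-\gamma_n)\Rightarrow N(0,I_r),\qquad \Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}\overset p\to I_r.
$$

Then

$$
\limsup_{n\to\infty}\Pr\{d_{\hat\Sigma_n}(\hat\gamma_n)>q_\alpha(\hat\Sigma_n)\}\le\alpha.
$$

If $\gamma_n=\gamma_{\Sigma_n}$, the probability converges to $\alpha$.

The hypotheses concern only the regression of $Y-Xb$ on $Z$. They place no condition on the first stage. The axes of $\Gamma_n$ may shrink or grow at arbitrary and different rates.

## 4 Computation of the cutoff

### 4.1 Ellipsoidal supports

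Computing $k^*$ requires no search over direct effects. The axes come from the eigendecomposition already used for the statistic. Each distance in (3) requires one scalar root search (Lee, 2026, Proposition 8). Because $q$ is a monotone function of one variable, it can be tabulated once and reused for all $b$. When $W=K/n$, the distance is explicit:

$$
\operatorname{dist}(T,C/s)=(|T+\theta e_1|-\theta)_+,\qquad \theta=\sqrt n\,g/s.
$$

The guarantees above refer to the exact solution of (3).

### 4.2 Coordinatewise bounds

A box is the other common choice of support. It has no comparably simple answer, even when $\sigma$ is known.

**Proposition 4 (Boxes).** Let $L$ be the Laplacian of a simple graph on $r$ vertices. Let $K=I+L$, $\hat\gamma\sim N(\gamma^\dagger,K^{-1})$ and $\Gamma=[-g,g]^r$ with $g=(r+1)^{-6}/9$. Consider the test that rejects when

$$
\min_{\gamma\in\Gamma}(\hat\gamma-\gamma)'K(\hat\gamma-\gamma)>r.
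$$

Its rejection probability is maximized over $\Gamma$ at a vertex, and the signs of every maximizing vertex define a maximum cut of the graph.

Maximum cut is NP-hard (Garey, Johnson and Stockmeyer, 1976), so finding a least favorable vertex is NP-hard. The reduction passes through norm maximization over a parallelotope, whose hardness is due to Bodlaender et al. (1990).

## 5 Conclusion

The admissible direct effect that moves the outcome most is least favorable for the pAR test, whatever the cutoff or noise level. Calibrating at that point removes almost all of the worst-case conservativeness and preserves finite-sample validity under weak identification.

The results calibrate one statistic and do not show that it is optimal among all tests. Coverage is pointwise in $b$, and the sets for different radii are not claimed to be nested.

## 6 Appendix: Proofs

**Proof of Lemma 1.** By definition, $Av=\omega v+cAp$ for some scalar $c$. Multiply by $p'$ and use $p'Av=0$ and $p'Ap=1$. This gives $c=-\omega\ell$, so

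$$
v'Ax=\omega(v'x-\ell\,p'Ax).
$$

Substituting this into

$$
x^{*\prime}Ax^*-x'Ax=-4(v'x-\ell)\,v'Ax+4\omega(v'x-\ell)^2
$$

proves (2).

Suppose $\ell\ge0$. For $x\in E$, the Cauchy–Schwarz inequality gives $p'Ax\le1$, with equality only at $x=p$. By (2), $x^*\in E$ whenever $x\in E$ and $v'x\ge\ell$.

Now let $v'y\ge\ell$, and let $x$ be the point of $E$ nearest to $y$. If $v'x\ge\ell$, then $x^*\in E$ and $|y^*-x^*|=|y-x|$. If $v'x<\ell$, then

$$
|y^*-x|^2=|y-x|^2+4(v'y-\ell)(v'x-\ell)\le|y-x|^2.
$$

In both cases $d(y^*)\le d(y)$. ∎

**Proof of Lemma 2.** Replacing $v$ by $-v$ if necessary, assume $\ell=v'p>0$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I)$ density. Since $v'\mu=\ell$, we have $|y^*-\mu|=|y-\mu|$. Differentiating under the integral and pairing $y$ with $y^*$ gives

$$
\partial_vF(\mu)=\frac1{\sigma^2}\int_{v'y>\ell}\big[\mathbf 1\{d(y)>t\}-\mathbf 1\{d(y^*)>t\}\big](v'y-\ell)\,\varphi_\sigma(y-\mu)\,dy.
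$$

The integrand is nonnegative by Lemma 1.

For strictness, let $x_0$ be the unique maximizer of $v'x$ over $E$. Its normal is $v$, whereas $u(p)\perp v$. Hence $x_0\ne p$ and $v'x_0>\ell$. By (2), $x_0^*$ is interior to $E$.

For small $\varepsilon>0$, put $y=x_0+(t+\varepsilon)v$. Then $v'y>\ell$ and $d(y)=t+\varepsilon$. Also $y^*=(x_0^*-\varepsilon v)-tv$ is interior to $\{d\le t\}$. The integrand is therefore positive on a neighborhood of $y$. ∎

**Proof of Proposition 1.** By independence in (1), $R$ is an average of the functions $F$ of Lemma 2, with $t=\hat\sigma\sqrt{k(\hat\sigma)}$. The law of $t$ does not depend on $\mu$. It thus suffices to prove each claim for $F$ with $t$ fixed. The function $F$ is smooth and is invariant under orthogonal maps that preserve $E$.

(i) For $p\in\partial E$ and $s\in\mathbb R$, let

$$
p(s)=\frac{e^{-sA}p}{(p'e^{-sA}Ae^{-sA}p)^{1/2}}\in\partial E.
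$$

At any point of this curve, let $\Pi$ be the projection onto $u^\perp$. Let $v_1,\dots,v_{r-1}$ be an orthonormal eigenbasis of $\Pi A\Pi$ on $u^\perp$, with eigenvalues $\omega_j$. These vectors are principal directions. Differentiation gives

$$
\dot p=|Ap|^2p-Ap=|Ap|^2\,\Pi p,\qquad \dot u=\Pi A\dot p/|Ap|.
$$

Therefore

$$
\frac{d}{ds}F\{\mu_\Delta(p(s))\}=|Ap|^2\sum_{j=1}^{r-1}\Big(1+\frac{\Delta\omega_j}{|Ap|}\Big)(v_j'p)\,\partial_{v_j}F\{\mu_\Delta(p)\}.\tag{5}
$$

Since $v_j\perp u$, we have $v_j'\mu_\Delta(p)=v_j'p$. By Lemma 2, every term in (5) is nonnegative. The sum is positive unless $\Pi p=0$, that is, unless $p$ is an eigenvector of $A$.

If the first coordinate of $p$ is nonzero, then as $s\to\infty$ the curve converges to a point of the eigenspace of $a_1^{-2}$. By invariance, $F\circ\mu_\Delta$ takes the value $F\{(a_1+\Delta)e_1\}$ there. This proves the upper bound on a dense set of $p$, and continuity extends it to all $p$. The lower bound follows in the same way from the last coordinate and $s\to-\infty$.

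If $p$ is not an eigenvector, (5) is positive at $p$, so both bounds are strict. Suppose $p$ is an eigenvector with $|p|<a_1$. The curve through $(p+a_1e_1)/\sqrt2$ runs from $p$ to $a_1e_1$, and (5) is positive along it. The upper bound is then strict. The lower bound for an eigenvector with $|p|>a_r$ is treated likewise.

(ii) The set $\{d\le t\}$ is convex and symmetric. By Anderson's (1955) theorem, $F(\lambda\mu)$ is nondecreasing in $\lambda\ge0$. Any point of $E$ can be moved outward along a ray to $\partial E$. Any point with $d(\mu)\ge\Delta$ can be moved inward along a ray to $\{d=\Delta\}$. Part (i) now gives both formulas.

(iii) For $\beta$ in the open box $\prod_{j<r}(a_{j+1}^2,a_j^2)$, define a point $p(\beta)$ with positive coordinates by

$$
p_i^2=a_i^2\,\frac{\prod_j(a_i^2-\beta_j)}{\prod_{k\ne i}(a_i^2-a_k^2)}.
$$

By partial fractions, this is equivalent to the identity

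$$
1-\sum_i\frac{p_i^2}{a_i^2-z}=\frac{-z\prod_j(\beta_j-z)}{\prod_k(a_k^2-z)}.\tag{6}
$$

Setting $z=0$ shows that $p(\beta)\in\partial E$. Conversely, for any $p\in\partial E$ with positive coordinates, the left side of (6) vanishes at zero and once in each interval $(a_{j+1}^2,a_j^2)$. So every such $p$ has this form.

Put $w_j=(A^{-1}-\beta_jI)^{-1}p$. Setting $z=\beta_j$ in (6) gives $w_j'p=1$. Also $Aw_j=(w_j-Ap)/\beta_j$, and hence $p'Aw_j=0$. Thus $w_j/|w_j|$ is a principal direction with $\omega=1/\beta_j$. In particular, the $\beta_j$ are the squared semi-axes of $E\cap u(p)^\perp$.

Since $\partial p/\partial\beta_j=-w_j/2$,

$$
\frac{\partial\mu_\Delta}{\partial\beta_j}=-\frac12\Big(1+\frac{\Delta}{\beta_j|Ap|}\Big)w_j.
$$

Lemma 2 and $w_j'p>0$ show that $F\{\mu_\Delta(p(\beta))\}$ decreases in each $\beta_j$.

The map $\beta\mapsto p(\beta)$ extends continuously to the closed box. By compactness, its image is the whole part of $\partial E$ in the nonnegative orthant. The monotonicity and the interpretation of $\beta$ extend by continuity. Coordinate reflections cover the other orthants. ∎

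**Proof of Proposition 2.** Let $\psi_s(q)$ denote the left side of (3). The set $C/s$ is convex, contains zero and lies in $\{x_1\le0\}$. Hence $\operatorname{dist}(x,C/s)\le|x|$, with equality on the positive first axis.

It follows that $\psi_s(0)\ge1/2$ and that $\psi_s$ is strictly decreasing on $[0,\tau]$. It is continuous because boundaries of convex sets are null. Since $\tau>\sqrt{c_n}$, the event defining $\psi_s(\sqrt{c_n})$ is contained in $\{|T|>\sqrt{c_n}\}$, which has probability $\alpha$. For small $\varepsilon>0$, the former event omits a neighborhood of $-(\sqrt{c_n}+\varepsilon)e_1$. So $\psi_s(\sqrt{c_n})<\alpha$.

Thus $q(s)$ exists, is unique and lies in $(0,\sqrt{c_n})$. It is nondecreasing in $s$, because $C/s$ shrinks as $s$ grows.

By Proposition 1(ii), the maximum in (4) is attained at $\mu=a_1e_1$. At that point, $\sqrt{pAR}=\operatorname{dist}(T,C/\hat\sigma)$. Write $mS^2=|\tilde\xi|^2$ with $\tilde\xi\sim N(0,I_m)$, and define

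$$
\check\sigma^2=\frac{\sigma^2(|\xi|^2+|\tilde\xi|^2)}{m}=\hat\sigma^2\Big(1+\frac{|T|^2}{m}\Big).
$$

The variable $\check\sigma$ depends only on the length of $(\xi,\tilde\xi)$, and $T$ depends only on its direction. They are therefore independent. On the event $|T|\le\tau$,

$$
\hat\sigma\le\check\sigma\le\sqrt\eta\,\hat\sigma.\tag{7}
$$

*Upper bound.* If the test rejects and $|T|\le\tau$, then (7) gives

$$
\operatorname{dist}(T,C/\check\sigma)\ge\operatorname{dist}(T,C/\hat\sigma)>q(\sqrt\eta\,\hat\sigma)\ge q(\check\sigma).
$$

Rejection thus implies the event in (3) with $s=\check\sigma$ and $q=q(\check\sigma)$. By independence, that event has probability $\alpha$.

*Lower bound.* Put $s=\sqrt\eta\,\check\sigma$. On $|T|\le\tau$, (7) gives $\hat\sigma\ge s/\eta$ and $\sqrt\eta\,\hat\sigma\le s$. Hence $q(\sqrt\eta\,\hat\sigma)\le q(s)$, and

$$
\operatorname{dist}(T,C/\hat\sigma)\ge\operatorname{dist}(T,\eta C/s)=\eta\operatorname{dist}(T/\eta,C/s)\ge\operatorname{dist}(T/\eta,C/s).
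$$

The test therefore rejects whenever $|T|\le\tau$ and $\operatorname{dist}(T/\eta,C/s)>q(s)$.

Condition on $s$, which is independent of $T$. By (3), $\Pr\{\operatorname{dist}(T,C/s)>q(s)\}\ge\alpha-\alpha/m$. Also $\Pr(|T|>\tau)=\alpha/m$. The rejection probability is consequently at least

$$
\alpha-2\alpha/m-d_{TV}(T,T/\eta).
$$

Conditioning on $S$ gives $d_{TV}(T,T/\eta)\le d_{TV}(\xi,\xi/\eta)$. The derivative in $\lambda$ of the density of $e^\lambda\xi$ has $L^1$ norm $\mathbb E|\chi_r^2-r|\le\sqrt{2r}$. Integrating over $\lambda\in[-\log\eta,0]$ and halving yields $d_{TV}(\xi,\xi/\eta)\le\sqrt{r/2}\,\log\eta$. ∎

**Proof of Corollary 1.** (i) Since $\operatorname{dist}(T,C/s)\ge|T|-2a_1/s$, equation (3) gives

$$
\sqrt{c_n}-2a_1/s\le q(s)<\sqrt{c_n}.
$$

As $|b|\to\infty$, $\hat\sigma(b)\to\infty$, so the cutoff tends to $c_n$. The statistic tends to $L_n$, and the claim follows.

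(ii) Each $a_j/\sqrt n$ has a positive finite limit, so $a_1/a_j^2\to0$. Moreover,

$$
C/s=\Big\{x:2x_1+s\sum_ja_1x_j^2/a_j^2\le0\Big\}.
$$

For fixed $s$, this set lies in $\{x_1\le0\}$ and eventually contains each point with $x_1<0$. The distance functions are 1-Lipschitz, so they converge locally uniformly to $(x_1)_+$.

Since $T\Rightarrow\xi$ and $\Pr(|T|>\tau)\to0$, it follows that $q(s)\to z_{1-\alpha}$. By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$. Finally, $\sqrt\eta\,\hat\sigma(b_n)\to\sigma_0$ in probability. Lee's limit law and Slutsky's theorem complete the proof. ∎

**Proof of Proposition 3.** After a linear change of coordinates for each $n$, assume $\Sigma_n=I$, and write $d=d_I$. Apply Proposition 1(ii) to the rules $k(\hat\sigma)=t^2/\hat\sigma^2$. It shows that $q_\alpha(\Sigma)$ is the maximum over $\gamma\in\Gamma_n$ of the $(1-\alpha)$ quantile of $d_\Sigma(\gamma+\Sigma^{1/2}\xi)$.

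Fix $0<\varepsilon<\min(\alpha,1/2-\alpha)$. Choose $\lambda>1$ and a neighborhood $\mathcal N$ of $I$, both independent of $n$, such that every $\Sigma\in\mathcal N$ satisfies two conditions:

- $\lambda^{-2}I\preceq\Sigma\preceq\lambda^2I$;
- the laws $N(0,\lambda^{\pm4}\Sigma)$ are within $\varepsilon$ of $N(0,I)$ in total variation.

The first condition gives $d/\lambda\le d_\Sigma\le\lambda d$. For $\gamma\in\Gamma_n$, convexity of $d$ and $d(\gamma)=0$ give $d(\gamma+\lambda^2x)\ge\lambda^2d(\gamma+x)$. Hence

$$
\lambda\,d(\gamma+\lambda^{-2}\Sigma^{1/2}\xi)\le d_\Sigma(\gamma+\Sigma^{1/2}\xi)\le\lambda^{-1}d(\gamma+\lambda^2\Sigma^{1/2}\xi).
$$

Take quantiles, use the second condition, and maximize over $\gamma$. This yields

$$
\lambda\,q_{\alpha+\varepsilon}(I)\le q_\alpha(\Sigma)\le\lambda^{-1}q_{\alpha-\varepsilon}(I).
$$

On the event $\hat\Sigma_n\in\mathcal N$, whose probability tends to one,

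$$
\{d(\hat\gamma_n)>q_{\alpha-\varepsilon}(I)\}\subseteq\{\text{rejection}\}\subseteq\{d(\hat\gamma_n)>q_{\alpha+\varepsilon}(I)\}.
$$

The two bounding events say that $\hat\gamma_n-\gamma_n$ lies outside a nonrandom convex set. Weak convergence to a nonsingular normal law is uniform over convex Borel sets (Ranga Rao, 1962). The right-hand event therefore has probability at most $\alpha+\varepsilon+o(1)$.

If $\gamma_n=\gamma_{\Sigma_n}$, the left-hand event has probability $\alpha-\varepsilon+o(1)$. Indeed, the least favorable law has mass at most $1/2$ at zero and has no other atom. Letting $\varepsilon\downarrow0$ proves both claims. ∎

**Proof of Proposition 4.** Put $P=K^{1/2}\Gamma$ and $D=\{x:\operatorname{dist}(x,P)\le\sqrt r\}$. At $\mu=K^{1/2}\gamma^\dagger$, the acceptance probability is $H(\mu)=\Pr(\mu+\xi\in D)$. As a convolution of log-concave functions, $H$ is log-concave (Prékopa, 1973). Its minimum over $P$ is therefore attained at a vertex.

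The eigenvalues of $L$ are at most $r$, so $P$ lies in the ball of radius $\varepsilon=g\sqrt{r(r+1)}<1$. The function $H$ is even. Its fourth derivatives in unit directions are bounded by the $L^2$ norm of the fourth Hermite polynomial, which is $\sqrt{24}$. Its Hessian at zero is $\mathbb E[(\xi\xi'-I)\mathbf 1_D(\xi)]$.

If $D$ is replaced by the ball of radius $\sqrt r$, this matrix becomes $-2fI$, where $f$ is the $\chi^2_{r+2}$ density at $r$. Stirling's bound gives $f\ge1/(5\sqrt r)$. The rest of $D$ lies in a shell of width $\varepsilon$. That shell has probability at most $\varepsilon$, because the $\chi_r$ density is below one. By the Cauchy–Schwarz inequality, the rest of $D$ changes the Hessian by at most $\sqrt{2\varepsilon}$ in operator norm.

Taylor's theorem now gives, for $\mu\in P$,

$$
\big|H(\mu)-H(0)+f|\mu|^2\big|\le\tfrac12\sqrt{2\varepsilon}\,\varepsilon^2+\tfrac14\varepsilon^4\le\varepsilon^{5/2}.
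$$

At the vertex $\gamma^\dagger=gs$ with $s\in\{-1,1\}^r$, we have $|\mu|^2=g^2\{r+4\operatorname{cut}(s)\}$. A vertex with a larger cut thus has an acceptance probability that is smaller by at least

$$
4fg^2-2\varepsilon^{5/2}\ge2g^2\Big(\frac{2}{5\sqrt r}-\frac1{3\sqrt{r+1}}\Big)>0.
$$

Every least favorable vertex is therefore a maximum cut. ∎
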